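# Observable order parameters of regularized Cox regression with Gaussian designs of unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Regularized Maximum Partial Likelihood Estimator (RMPLE) when the number of covariates $p$ is proportional to the sample size $n$. For standard Gaussian covariates, Massa and Coolen argued by the replica method that its six order parameters can be inferred from the data. They left open the case of an unknown covariance matrix. We solve this problem for Gaussian covariates with a covariance of bounded operator norm. We assume a correctly specified Cox model, a signal strength in a known compact range of positive values, non-degenerate follow-up, and censoring independent of the covariates and event times.

For strongly convex regularizers, separable or not, we prove the two Gaussian representations predicted by the replica theory. We then estimate the finite-sample order parameters with error $O_P(n^{-1/2})$, also when $p>n$. The noise amplitude is estimated through its square, and one of the six parameters requires the overlap with the true coefficients to stay away from zero. For merely convex regularizers such as the Lasso, signal and noise are estimated consistently, provided the estimator has bounded norm per component and some censoring occurs. The relative error of order $n^{-1/2}$ for the overlap cannot be improved. For $p\ge n+2$, no estimator of the overlap is valid across all single-index models.

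## 1. Introduction

In high-dimensional survival analysis, the Cox model [1] is usually fitted by adding a convex regularizer to the negative log partial likelihood. If $p$ is proportional to $n$, the resulting estimator $\hat\beta$ is in general inconsistent. Its behaviour is summarized by a few order parameters. The most useful are its overlap $w$ with the true coefficients and the size $v$ of the remaining noise.

Massa and Coolen [2] derived Replica Symmetric (RS) equations for six such parameters, $w,v,\tau,\hat w,\hat v,\hat\tau$. Their main finding is that all six can be estimated from the data when the covariates are standard Gaussian and the regularizer is separable. The derivation is heuristic and is supported by simulations. In their conclusion they ask how this can be done for correlated covariates with unknown covariance $\Sigma$.

Without regularization, $\Sigma$ can be removed by a change of variables. That case was studied in [3] by Gaussian comparison, and in [4] by replicas, together with a data-driven correction algorithm. For regularized estimators, the closest rigorous work is that of Bellec and Shen [5] and Bellec [6, 7]. It concerns losses that are sums over subjects and have Lipschitz scores, which excludes the partial likelihood. Moreover, the estimate of the overlap in [6] contains $\Sigma^{-1/2}$ when a regularizer is present. The single-index method of [8] assumes $\Sigma=I$ for $p>n$. In linear regression, an unknown covariance is known to obstruct the estimation of the signal strength when $p\gg n$ [9].

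We observe i.i.d. triples $(X_i,T_i,\Delta_i)$, where $T_i=\min(Y_i,U_i)$ and $\Delta_i=\mathbf 1\{Y_i<U_i\}$ for an event time $Y_i$ and a censoring time $U_i$. Fix a known constant $K\ge 8$ and let $K^{-1}\le p/n\le K$. Everything else may depend on $n$.

- **A1 (convex regularizer).** The deterministic function $r:\mathbb R^p\to[0,\infty]$ is lower semicontinuous, $r(0)=0$, and $r-\eta\|\cdot\|^2/2$ is convex, where $0<\eta\le1$ and $n\eta\to\infty$. If $\eta$ is not bounded away from zero, we also assume $\|\hat\beta\|^2=O_P(p)$.
- **A2 (Gaussian covariates).** $X_i\sim N(0,\Sigma/p)$, with $\Sigma$ unknown and $0\prec\Sigma\preceq KI$.
- **A3 (proportional hazards).** $\mathbb P(Y_i>t\mid X_i)=\exp\{-\Lambda_0(t)e^{X_i'\beta_0}\}$, with $\Lambda_0$ continuous and unknown, and $\theta_0:=(\beta_0'\Sigma\beta_0/p)^{1/2}\in[K^{-1},K]$. The time $U_i$ is independent of $(X_i,Y_i)$. For two given times $t_1<t_2$, each of $\mathbb P(\Delta_i=1,T_i\le t_1)$, $\mathbb P(t_1<Y_i\le t_2)$ and $\mathbb P(T_i\ge t_2)$ is at least $K^{-1}$.

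We assume neither sparsity nor a bound on the condition number of $\Sigma$. Throughout,
$$\varepsilon:=(n\eta)^{-1/2},$$
which is of order $n^{-1/2}$ for a fixed ridge or elastic net regularizer. Our results fall into three groups.

**Gaussian representations with error bounds.** Under A1–A3, the corrected linear predictors and the local field of [2], adapted to $\Sigma$, have the predicted Gaussian empirical laws up to $O_P(\varepsilon)$ (Theorem 1). The proof adapts the Gaussian calculus of [5, 6, 10]. Entropy and risk-set estimates for the partial likelihood take the place of separability and Lipschitz scores.

**Order parameters without the covariance matrix.** Under A1–A3, the parameters $w,v^2,\tau,\hat\tau$ are obtained from the data with error $O_P(\varepsilon)$, and $\hat v$ with relative error $O_P(\varepsilon)$. If $\eta$ and $|w|$ stay away from zero, $\hat w$ is estimated at rate $n^{-1/2}$ too (Theorem 2). The equation that would require $\Sigma$ is replaced by a comparison of the survivors at $t_1$ and $t_2$. Theorem 3 gives consistency for $w$ and $v^2$ when $\eta=0$, provided $\|\hat\beta\|^2=O_P(p)$ and censoring occurs in $(t_1,t_2]$.

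**Limits of observability.** The relative error of order $n^{-1/2}$ for $w$ is unavoidable. For $p\ge n+2$, formulae that are valid for every single-index model, as those of [6] are for known $\Sigma$, cannot exist for unknown $\Sigma$ (Proposition 1).

## 2. Background on the Cox partial likelihood

Let $X$ have rows $X_i'$. For $h\in\mathbb R^n$ put
$$S_k=\sum_{j:T_j\ge T_k}e^{h_j},\qquad L(h)=\sum_k\Delta_k(\log S_k-h_k).$$
The RMPLE is
$$\hat\beta=\arg\min_\beta\{L(X\beta)+r(\beta)\}.\tag{1}$$
Almost surely, no event time is tied with another observed time.

Let $\pi_k$ be the probability vector with entries $\mathbf 1\{T_j\ge T_k\}e^{h_j}/S_k$. Let $\hat\Lambda(t)=\sum_{T_k\le t}\Delta_k/S_k$ be the Breslow estimator. Define
$$m=\sum_k\Delta_k\pi_k,\qquad u=-\nabla L=\Delta-m,\qquad H=\nabla^2L=\sum_k\Delta_k(\operatorname{diag}\pi_k-\pi_k\pi_k').$$
Then $m_i=\hat\Lambda(T_i)e^{h_i}$, and
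$$0\preceq H\preceq\operatorname{diag}m,\qquad \|m\|_1\le n,\qquad\|u\|_1\le2n.\tag{2}$$
Unless another argument is shown, these quantities are evaluated at $h=X\hat\beta$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the coordinate vectors.

## 3. Computing the linear response of the RMPLE

Our estimators use the derivative of $\hat\beta$ with respect to the design. For separable losses, the following lemma has counterparts in [5–7]. It is proved in Appendix A.

**Lemma 1.** *Fix $(T,\Delta)$ and let $r$ be as in A1. The map $X\mapsto\hat\beta$ is locally Lipschitz. There is a symmetric matrix $A$, a measurable function of the data, such that for almost every $X$*
$$0\preceq A\preceq(X'HX+\eta I)^{-1},\qquad d\hat\beta=A\{(dX)'u-X'H(dX)\hat\beta\}.\tag{3}$$
*For twice continuously differentiable $r$ one may take $A=(X'HX+\nabla^2r(\hat\beta))^{-1}$. For the elastic net $r=\alpha\|\cdot\|_1+\eta\|\cdot\|^2/2$, one may take $(X_{\mathcal S}'HX_{\mathcal S}+\eta I)^{-1}$ on the support $\mathcal S$ of $\hat\beta$, extended by zero.*

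Any $A$ satisfying (3) may be used below. Put
$$\mathrm{df}=\operatorname{tr}(XAX'H),\qquad V=H-HXAX'H,$$
$$\hat\tau=\frac{p}{\operatorname{tr}V},\qquad \tau^{\rm e}=\frac{\mathrm{df}}{\operatorname{tr}V},\qquad \hat v^{\rm e}=\frac{\sqrt p\,\|u\|}{\operatorname{tr}V},\qquad\tilde\xi=X\hat\beta-\tau^{\rm e}u.\tag{4}$$
The superscript e marks an estimator. The ratio $\mathrm{df}/\operatorname{tr}V$ comes from [5]. None of these quantities involves $\Sigma$. A statistic is set to zero wherever its formula is undefined.

## 4. Typical behaviour of the RMPLE with correlated covariates

Define the local field $\psi=\hat\beta+\hat\tau\,\Sigma^{-1}X'u$. The order parameters are $\hat\tau$ and
$$w=\frac{\beta_0'\Sigma\hat\beta}{p\theta_0},\quad v^2=\frac{\hat\beta'\Sigma\hat\beta}p-w^2,\quad\tau=\frac{\operatorname{tr}(\Sigma A)}p,\quad\hat w=\frac{\beta_0'\Sigma\psi}{p\theta_0},\quad\hat v^2=\frac{\psi'\Sigma\psi}p-\hat w^2,$$
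with $v,\hat v\ge0$. For $\Sigma=I$, the four overlaps have the form of $w_n,v_n,\hat w_n,\hat v_n$ in [2]. We work with these finite-sample quantities because, for arbitrary sequences $\Sigma,\beta_0,r$, they need not have limits.

Let $Z_i=X_i'\beta_0/\theta_0$. We write $\mathbb E_*$ for the expectation, given the data, over a new subject $(Z_*,T_*,\Delta_*)$ and an independent $Q\sim N(0,1)$.

**Theorem 1.** *Assume A1–A3.*

*(i) $\tau$, $\hat\tau$ and $\hat w$ are $O_P(1)$, and $\tau^{\rm e}=\tau+O_P(\varepsilon)$.*

*(ii) Let $\phi(x,z,t,\delta)$ be deterministic, measurable and 1-Lipschitz in $x$, with $\mathbb E_*\phi(0,Z_*,T_*,\Delta_*)^2\le K$. Then*
$$\frac1n\sum_i\phi(\tilde\xi_i,Z_i,T_i,\Delta_i)=\mathbb E_*\phi(wZ_*+vQ,Z_*,T_*,\Delta_*)+O_P(\varepsilon).$$

*(iii) Define $y$ by $\psi=\hat w\beta_0/\theta_0+\hat v^{\rm e}\,\Sigma^{-1/2}y$. For deterministic 1-Lipschitz functions $\phi_1,\dots,\phi_p$,*
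$$\frac1p\sum_j\{\phi_j(y_j)-\mathbb E\phi_j(Q)\}=O_P(\varepsilon),\qquad\frac{\hat v}{\hat v^{\rm e}}=\frac{\|y\|}{\sqrt p}=1+O_P(\varepsilon).$$

*(iv) $w\hat w=w^2+v^2+u'\tilde\xi/\operatorname{tr}V+O_P(\varepsilon\hat v^2)$.*

*(v) $1/\hat v=O_P(1)$. If $\eta$ is bounded away from zero, also $\hat v=O_P(1)$.*

The proof occupies Appendices B and C.

### 4.1. Interpretation

Let $g_i(x)=\hat\Lambda(T_i)e^x-\Delta_ix$. By (4) and the optimality condition $X'u\in\partial r(\hat\beta)$,
$$X_i'\hat\beta=\arg\min_x\Big\{\tau^{\rm e}g_i(x)+\tfrac12(x-\tilde\xi_i)^2\Big\},\qquad \hat\beta=\arg\min_\beta\Big\{\hat\tau r(\beta)+\tfrac12\|\Sigma^{1/2}(\beta-\psi)\|^2\Big\}.$$
Parts (ii) and (iii) describe the inputs of these two proximal maps as signal plus Gaussian noise. For $\Sigma=I$, these are the two representations obtained by replicas in [2]. In particular, the observable number $\hat\tau$ plays the role that the RS theory assigns to it.

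### 4.2. Application: concordance on unseen subjects

Jointly with its outcome, the linear predictor of a new subject has the law of $wZ_*+vQ$. Part (ii) therefore justifies the RS cross-validation proposed in [2], with the correction (4).

**Corollary 1.** *Assume A1–A3, and that $w^2+v^2$ exceeds a positive constant with probability tending to one. For two new subjects, marked $*$ and $**$,*
$$\frac{\sum_{i,j}\Delta_i\mathbf 1\{T_i<T_j,\ \tilde\xi_i>\tilde\xi_j\}}{\sum_{i,j}\Delta_i\mathbf 1\{T_i<T_j\}}-\mathbb P_*\big(X_*'\hat\beta>X_{**}'\hat\beta\mid\Delta_*=1,\ T_*<T_{**}\big)\xrightarrow{P}0 .$$

*Proof.* Compare the empirical law of $(\tilde\xi_i,T_i,\Delta_i)$ with the law of $(X_*'\hat\beta,T_*,\Delta_*)$ given the data. We may assume that the Gaussian first marginal of the latter has variance bounded above and below. The law of $(T_*,\Delta_*)$ is deterministic.

Hence, for any given accuracy, the indicators of the sets $\{x<x_0,t>t_0\}$ and $\{x>x_0,t<t_0,\delta=1\}$ are covered by a bounded number of deterministic brackets that are Lipschitz in $x$. By (ii), the two laws agree up to $o_P(1)$ uniformly over these sets. These sets are the sections of the kernel in the numerator, so we can replace the empirical law in one argument at a time. The denominator, divided by $n^2$, obeys the law of large numbers, and its population value is at least $K^{-2}$. ∎

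## 5. Inferring the order parameters without the covariance matrix

By Theorem 1(ii),
$$q^{\rm e}:=\frac\pi2\Big(\frac1n\sum_i|\tilde\xi_i|\Big)^2=w^2+v^2+O_P(\varepsilon).\tag{5}$$
Part (iv) then gives the product $w\hat w$, as in [6]. One more equation is needed. In [2, 6] it is supplied by the norm of the local field, which cannot be computed without $\Sigma$.

We use the time course of the outcomes instead. Given $wZ_*+vQ$, the unexplained part of $Z_*$ acts as a log-normal frailty. Frailty distributions are identifiable in proportional hazards models with a regressor [11]. We need an explicit and stable version of this fact, and two time points turn out to suffice.

For $\theta>0$ and $s\in(0,1)$, let $x(\theta,s)$ solve $\mathbb E\exp(-e^{x+\theta Q})=s$, and put
$$M(\theta,s)=-s^{-1}\,\mathbb E\big[Q\exp(-e^{x(\theta,s)+\theta Q})\big].$$
Let $s_l=\mathbb P(Y_i>t_l)$. Since censoring is independent of $(X_i,Y_i)$,
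$$\mathbb E_*[wZ_*+vQ\mid T_*\ge t_l]=-w\,M(\theta_0,s_l),\qquad l=1,2.\tag{6}$$

**Lemma 2.** *The function $M$ is smooth and positive. For $\theta>0$ and $1>s_1>s_2>0$,*
$$\frac\partial{\partial\theta}\,\frac{M(\theta,s_1)}{M(\theta,s_2)}>0 .$$

The proof is in Appendix D. If $w\ne0$, the ratio of the two means in (6) thus determines $\theta_0$, and either mean then determines $w$. This leads to the following procedure.

**Algorithm 1.**

1. Compute $\hat\beta$ by any method, and then (4) and (5).
2. For $l=1,2$, let $\mu_l$ be the average of $\tilde\xi_i$ over $\{i:T_i\ge t_l\}$, and put
$$s_l^{\rm e}=\exp\Big(-\sum_{i:T_i\le t_l}\frac{\Delta_i}{\#\{j:T_j\ge T_i\}}\Big).$$
3. Let $(w^{\rm e},\theta^{\rm e})$ minimize $\sum_{l=1}^2\{\mu_l+\omega M(\theta,s^{\rm e}_l)\}^2$ over $(\omega,\theta)\in\mathbb R\times[K^{-1},K]$.
4. Put $(v^2)^{\rm e}=q^{\rm e}-(w^{\rm e})^2$ and $\hat w^{\rm e}=(q^{\rm e}+u'\tilde\xi/\operatorname{tr}V)/w^{\rm e}$.

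**Theorem 2.** *Under A1–A3,*
$$|w^{\rm e}-w|+|(v^2)^{\rm e}-v^2|+|\tau^{\rm e}-\tau|+|\hat v^{\rm e}/\hat v-1|=O_P(\varepsilon),$$
$$|w^{\rm e}|\,|\theta^{\rm e}-\theta_0|=O_P(\varepsilon),\qquad|w^{\rm e}|\,|\hat w^{\rm e}-\hat w|=O_P(\varepsilon\hat v^2).$$
*In particular, let $\eta$ be bounded away from zero. Then $\hat\tau$ is observed, and $w,v^2,\tau,\hat v$ are estimated with error $O_P(n^{-1/2})$. If also $1/w=O_P(1)$, the same rate holds for $\hat w$, for $\theta_0$, and for the estimation error*
$$\frac1p(\hat\beta-\beta_0)'\Sigma(\hat\beta-\beta_0)=(w-\theta_0)^2+v^2 .$$

*Proof.* The sum defining $s_l^{\rm e}$ is the Nelson–Aalen estimator of $-\log s_l$. While the risk set is non-empty, its error is a martingale with predictable variation at most $\log K/\#\{j:T_j\ge t_2\}=O_P(1/n)$. Lenglart's inequality gives $s_l^{\rm e}=s_l+O_P(n^{-1/2})$. By A3, with probability tending to one, $(s_1^{\rm e},s_2^{\rm e})$ lies in a fixed compact subset of $\{1>s_1>s_2>0\}$.

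Write $M_l(\theta)=M(\theta,s_l^{\rm e})$ and $\varrho=M_1/M_2$. By Lemma 2 and compactness, $M_2$ and $\varrho'$ are bounded below on $[K^{-1},K]$ by a positive constant. The functions $M_l$ and their derivatives are bounded there.

Theorem 1(ii) and (6) give $\mu_l=-wM_l(\theta_0)+O_P(\varepsilon)$. Since $(w,\theta_0)$ is a candidate in step 3,
$$w^{\rm e}M_l(\theta^{\rm e})-wM_l(\theta_0)=O_P(\varepsilon),\qquad l=1,2.$$
Subtracting $\varrho(\theta_0)$ times the second relation from the first yields
$$w^{\rm e}M_2(\theta^{\rm e})\{\varrho(\theta^{\rm e})-\varrho(\theta_0)\}=O_P(\varepsilon).$$
This proves the bound for $\theta^{\rm e}$. The second relation now gives $(w^{\rm e}-w)M_2(\theta_0)=O_P(\varepsilon)$, with no lower bound on $|w|$. The bound for $v^2$ follows from (5). Finally,
$$w^{\rm e}(\hat w^{\rm e}-\hat w)=\big(q^{\rm e}+u'\tilde\xi/\operatorname{tr}V-w\hat w\big)+\hat w(w-w^{\rm e})$$
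when $w^{\rm e}\neq0$. The remaining claims follow from parts (i), (iii), (iv) and (v) of Theorem 1. ∎

## 6. Inferring signal and noise without strong convexity

For the Lasso, A1 fails. We then run Algorithm 1 with a small additional ridge term. The next theorem shows that the output describes the original estimator.

**Theorem 3.** *Assume A2, A3 and $\mathbb P(t_1<U_i\le t_2)\ge K^{-1}$. Let $r:\mathbb R^p\to[0,\infty]$ be deterministic, convex and lower semicontinuous, with $r(0)=0$. Let the statistic $\hat\beta$ solve (1) with probability tending to one, and suppose $\|\hat\beta\|^2=O_P(p)$. Let $\hat\beta_\eta$ be the RMPLE for $r+\eta\|\cdot\|^2/2$, where $\eta\to0$ and $n\eta\to\infty$. Then*
$$\frac1p(\hat\beta-\hat\beta_\eta)'\Sigma(\hat\beta-\hat\beta_\eta)\xrightarrow P0 .$$
*Consequently $w^{\rm e}$ and $(v^2)^{\rm e}$, computed from $\hat\beta_\eta$, are consistent for the parameters $w$ and $v^2$ of $\hat\beta$.*

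When $p>n$, closeness of the fitted values does not by itself imply closeness of the coefficients. The proof, in Appendix E, detects a difference between the coefficients by adding one censored subject.

## 7. What cannot be inferred

**Proposition 1.** *Fix $n$ and a strongly convex $r$ as in A1. Let $\bar w$ and $\bar\theta$ be any statistics.*

*(a) Take any law satisfying A2 and A3. Form a second law by stretching the covariates along $\Sigma\beta_0$ so that $X_i'\beta_0$ is multiplied by $1+1/(2\sqrt n)$, keeping $\beta_0$, $\Lambda_0$ and the censoring law. Under one of the two laws,*
$$\mathbb P\big(|\bar w-w|\ge|w|/(6\sqrt n)\big)\ge1/4 .$$

*(b) Let $p\ge n+2$. Enlarge A3 by allowing the hazard to contain an unobserved log-normal factor independent of $X_i$. Under some law of this enlarged single-index model,*
$$\mathbb P\big(|\bar w-w|\ge|w|/5-1/n\big)\ge1/3 .$$

*(c) Let $p\ge n+2$. Under some law satisfying A2 and A3, $\mathbb P(|\bar\theta-\theta_0|\ge1/2)\ge1/3$.*

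The proof is in Appendix F. Part (b) shows that some knowledge of the outcome model, such as (6), must be used. Part (c) shows that the factor $|w^{\rm e}|$ in the bound for $\theta^{\rm e}$ cannot simply be dropped.

## 8. Conclusion

Under A1–A3, the signal and the noise in the RMPLE can be read from one fit without knowing or estimating the covariance matrix. For a fixed amount of strong convexity, $w$ and $v^2$ are obtained at the parametric rate, whether $p$ is smaller or larger than $n$. The information that $\Sigma$ would have provided is recovered from the way high-risk subjects leave the risk set.

The proofs use Gaussian covariates, and (6) uses censoring that does not depend on them. Theorem 3 gives no rate. We have not studied the uniqueness of solutions of the RS equations, the convergence of COX-AMP, or the numerical performance of Algorithm 1.

## References

[1] D. R. Cox, Regression models and life-tables, *J. R. Stat. Soc. B* 34 (1972).

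[2] E. Massa and A. C. C. Coolen, Observable asymptotics of regularized Cox regression models with standard Gaussian designs: a statistical mechanics approach, arXiv:2405.13690.

[3] X. Zhang, H. Zhou and H. Ye, A modern theory for high-dimensional Cox regression models, arXiv:2204.01161.

[4] E. Massa, A. Mozeika and A. C. C. Coolen, Replica analysis of overfitting in regression models for time to event data: the impact of censoring, arXiv:2312.02870.

[5] P. C. Bellec and Y. Shen, Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning, *COLT* (2022).

[6] P. C. Bellec, Observable adjustments in single-index models for regularized M-estimators with bounded p/n, *Ann. Statist.* 53 (2025).

[7] P. C. Bellec, Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: general convex penalties, arXiv:2611.21877.

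[8] K. Sawaya, Y. Uematsu and M. Imaizumi, High-dimensional single-index models: link estimation and marginal inference, arXiv:2404.17812.

[9] N. Verzelen and E. Gassiat, Adaptive estimation of high-dimensional signal-to-noise ratios, *Bernoulli* 24 (2018).

[10] P. C. Bellec and C.-H. Zhang, Second-order Stein: SURE for SURE and other applications in high-dimensional inference, *Ann. Statist.* 49 (2021).

[11] C. Elbers and G. Ridder, True and spurious duration dependence: the identifiability of the proportional hazard model, *Rev. Econ. Stud.* 49 (1982).

[12] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press (1998).

[13] R. S. Ellis, J. L. Monroe and C. M. Newman, The GHS and other correlation inequalities for a class of even ferromagnets, *Commun. Math. Phys.* 46 (1976).

## Appendix A. The response matrix

For twice continuously differentiable $r$, Lemma 1 follows by differentiating $X'u=\nabla r(\hat\beta)$.

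In general, replace $r-\eta\|\cdot\|^2/2$ by its Moreau envelope with parameter $1/k$, mollified at scale $1/k$. The resulting objectives are uniformly strongly convex, and they epi-converge along every convergent sequence of designs. Hence their minimizers converge to $\hat\beta$ locally uniformly in $X$, and so do the corresponding $u$ and $H$.

The matrices $A_k$ are bounded by $1/\eta$, so a subsequence has a weak-$*$ limit $A$ in $L^\infty(dX)$. The matrix inequalities in (3) pass to the limit. The derivative formula passes to the limit in the sense of distributions. Its right side is locally bounded, so $\hat\beta$ is locally Lipschitz and the formula holds almost everywhere. The outcomes enter only through finitely many patterns of ranks and event indicators, which gives measurability in all the data.

For the elastic net, the gradient of $\hat\beta_j$ vanishes almost everywhere on $\{\hat\beta_j=0\}$. Differentiating $X_{\mathcal S}'u=\alpha\operatorname{sign}\hat\beta_{\mathcal S}+\eta\hat\beta_{\mathcal S}$ gives the stated $A$. It satisfies the inequality in (3) by the Schur complement formula. ∎

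## Appendix B. Bounds for the partial likelihood

### B.1. An entropy bound

The vectors $e_k-\pi_k(0)$ with $\Delta_k=1$ have norm at most one. They are orthogonal, because each is constant on every later risk set, while the later vector is supported on that set and sums to zero. Thus $u_0=-\nabla L(0)$ has norm at most $\sqrt n$. The same is true for any partial sum of the terms of $L$.

Since $X'u\in\partial r(\hat\beta)$ and $\nabla L$ is monotone,
$$\tfrac\eta2\|\hat\beta\|^2\le r(\hat\beta)\le u'h\le u_0'h\le\sqrt n\,\|h\|.\tag{B1}$$
As $\|X\|=O_P(1)$, this proves $\|\hat\beta\|^2=O_P(p)$ when $\eta$ is bounded away from zero.

Let $D=\sum_k\Delta_k$, and let Ent denote Shannon entropy. From $\log S_k=\pi_k'h+\operatorname{Ent}\pi_k$, (B1) and convexity,
$$\sum_k\Delta_k\operatorname{Ent}\pi_k=L(h)+u'h\ge L(0)-\sqrt n\|h\|.$$
The risk sets of the events have distinct sizes, so $L(0)\ge\log D!\ge D\log D-D$. By concavity of entropy, the left side is at most $D\log D-\sum_im_i\log m_i$. Therefore
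$$\sum_im_i\log m_i\le n+\sqrt n\|h\|.$$
Young's inequality $m|z|\le m\log m+e^{|z|}$ now gives
$$|Z'u|\le n+\sqrt n\|h\|+2\sum_ie^{|Z_i|}.\tag{B2}$$

### B.2. Localization and whitening

Add to $r$ the constraint $\|\beta\|^2\le Rp$. On the open set of designs where the original estimator satisfies $\|\hat\beta\|^2<Rp$, the estimator is unchanged and we keep the same $A$. Elsewhere we use the matrix supplied by Lemma 1. The probability of that set is arbitrarily close to one for large $R$, so it suffices to treat the constrained problem. From now on, $c$ and $C$ denote positive constants depending only on $K$ and $R$.

Put
$$G=\sqrt p\,X\Sigma^{-1/2},\quad b=\frac{\Sigma^{1/2}\hat\beta}{\sqrt p},\quad a=\frac{\Sigma^{1/2}\beta_0}{\theta_0\sqrt p},\quad P=I-aa',\quad b_\perp=Pb.$$
Then $G$ is standard Gaussian, $h=Gb$, $Z=Ga$, $w=a'b$, $v=\|b_\perp\|$ and $\|b\|\le C$.

### B.3. Non-degeneracy

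Let $\mathcal I=\{k:\Delta_k=1,T_k\le t_1\}$ and $\mathcal J=\{j:T_j>t_1\}$. Let $\Omega$ be the event that $\|G\|\le C\sqrt n$ and that both $\mathcal I$ and $\{j:T_j\ge t_2\}$ have at least $n/(2K)$ elements. Then $\mathbb P(\Omega)\to1$.

**Lemma 3.** *On $\Omega$ and for large $n$, the following hold for every minimizer of the constrained problem, also when $\eta=0$.*

*(a) At least half of the indices $j\in\mathcal J$ have $|h_j|\le C$. Moreover, $S_k\ge cn$ whenever $T_k\le t_2$, and $\sum_{k\in\mathcal I}\log(S_k/n)\le Cn$.*

*(b) $c\le\hat\Lambda(t_1)\le\hat\Lambda(t_2)\le C$.*

*(c) $\|u\|>c_0\sqrt n$ for a constant $c_0>0$, $\|m\|\le C\|u\|$, and $H$ has at least $cn$ eigenvalues larger than $c$.*

*Proof.* The first two claims follow from $\|h\|^2\le Cn$ and Markov's inequality. Split $L=L_1+L_2$, where $L_1$ contains the terms in $\mathcal I$. We have $L(h)\le L(0)$ and $L_2(h)\ge L_2(0)-\sqrt n\|h\|$. Hence $\sum_{\mathcal I}\log(S_k/n)\le2\sqrt n\|h\|$, which completes (a). Part (b) follows from (a), using Jensen's inequality for the lower bound.

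Events after $t_1$ contribute zero to $\sum_{\mathcal J}u_j$. Therefore
$$\sum_{j\in\mathcal J}u_j=-\hat\Lambda(t_1)\sum_{j\in\mathcal J}e^{h_j}\le-cn .$$
This bounds $\|u\|$ from below, and $\|m\|\le\|u\|+\sqrt n$. Finally $H\succeq\nabla^2L_1$. The $\mathcal J\times\mathcal J$ block of $\nabla^2L_1$ is $\hat\Lambda(t_1)\operatorname{diag}(e^{h_j})$ minus a matrix of rank one, since the vectors $\pi_k$, $k\in\mathcal I$, are proportional on $\mathcal J$. Eigenvalue interlacing finishes the proof. ∎

## Appendix C. Derivation of the Gaussian representations

We use the Gaussian Poincaré inequality and the following identities of Stein [10]. If $z$ is standard Gaussian and the vector field $F$ is locally Lipschitz, with $F$ and $\nabla F$ square integrable, then
$$\mathbb E(z'F-\operatorname{div}F)=0,\qquad\mathbb E(z'F-\operatorname{div}F)^2\le\mathbb E\|F\|^2+\mathbb E\|\nabla F\|_F^2.\tag{C1}$$

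We also use a standard discrete analogue. Let $\mathbb E_i$ integrate out the $i$th of several independent variables, and let $\chi_i$ be square integrable with $\mathbb E_i\chi_i=0$. Then
$$\mathbb E\Big(\sum_i\chi_i\Big)^2\le\sum_i\mathbb E\chi_i^2+\sum_{i\ne j}\mathbb E(\chi_i-\mathbb E_j\chi_i)^2,\tag{C2}$$
because $\mathbb E\chi_i\chi_j=\mathbb E(\chi_i-\mathbb E_j\chi_i)(\chi_j-\mathbb E_i\chi_j)$ for $i\neq j$. Recall that $\varepsilon\to0$ and $n\varepsilon^2\ge1$.

### C.1. Derivatives

Write $G=Za'+WP$, where $W$ is an $n\times p$ standard Gaussian matrix independent of $\mathcal F=\sigma(Z,T,\Delta)$. The auxiliary vector $Wa$ is independent of the data, and $h=wZ+Wb_\perp$. The inequalities above are applied conditionally on $\mathcal F$, and all gradients are with respect to $W$.

Put $B=\Sigma^{1/2}A\Sigma^{1/2}/p$ and $\tau_\perp=\operatorname{tr}(PB)$. With $\partial_{ij}=\partial/\partial W_{ij}$, Lemma 1 and Fubini's theorem give
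$$\partial_{ij}b=u_iBPe_j-(b_\perp)_jBG'He_i,\qquad\partial_{ij}u=-(b_\perp)_jVe_i-u_iHGBPe_j.\tag{C3}$$

By (3), $\|B\|\le C\varepsilon^2$, so $\tau=\tau_\perp+O(\varepsilon^2)$. The matrix $\Gamma=H^{1/2}GBG'H^{1/2}$ satisfies $0\preceq\Gamma\preceq I$, $\mathrm{df}=\operatorname{tr}\Gamma$ and $V=H^{1/2}(I-\Gamma)H^{1/2}$. Together with (2), this gives
$$0\le\operatorname{tr}V\le n,\qquad\|V\|_F\le\|m\|,\qquad\|HGB^{1/2}\|_F^2\le n,$$
$$\|HGB\|_F^2\le Cn\varepsilon^2,\qquad\|BP\|_F^2\le C\varepsilon^2\tau_\perp.\tag{C4}$$
For fixed $n$, the maps $b$ and $u$ are thus bounded and Lipschitz in $W$, which justifies every use of (C1) below. From (C3),
$$\sum_j\partial_{ij}(b_\perp)_j=\tau_\perp u_i-(HGBb_\perp)_i.\tag{C5}$$

Let $f=u/\max(\|u\|,c_0\sqrt n)$ and $\Pi=I-ff'$. On $\Omega$ we have $\partial_{ij}f=\Pi\,\partial_{ij}u/\|u\|$ and $\Pi u=0$. Hence, on $\Omega$,
$$\sum_i\partial_{ij}f_i=-\nu(b_\perp)_j,\qquad\nu:=\frac{\operatorname{tr}V-f'Vf}{\|u\|}\in[0,C\sqrt n],\qquad \|V\|\le C\|u\|.\tag{C6}$$

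### C.2. Stability

Apply the first identity in (C1) to the matrix field $ub_\perp'$:
$$\mathbb E[u'h-wZ'u]=\mathbb E\big[\tau_\perp\|u\|^2-v^2\operatorname{tr}V-2u'HGBb_\perp\big].$$
The left side is at most $Cn$ by (B1) and (B2). Since $b_\perp'Bb_\perp\le\tau_\perp v^2$, (C4) gives
$$2|u'HGBb_\perp|\le2v\|u\|\sqrt{n\tau_\perp}\le\tfrac12\tau_\perp\|u\|^2+Cn .$$
Thus $\mathbb E\,\tau_\perp\|u\|^2\le Cn$. It follows from (C3) and (C4) that
$$\mathbb E\|\nabla b\|_F^2\le Cn\varepsilon^2,\qquad\|\nabla f\|_F^2\le\frac{C\|m\|^2+Cn\varepsilon^2\|u\|^2}{\max(\|u\|^2,c_0^2n)}\le Cn\varepsilon^2.\tag{C7}$$

### C.3. Rows

Let $\mathbb E_i$ integrate out the row $W_i$. Put $b^i=\mathbb E_ib$ and $\xi_i^\circ=wZ_i+W_i'Pb^i$. By the Poincaré inequality,
$$\sum_i\mathbb E\|b-b^i\|^2\le Cn\varepsilon^2.\tag{C8}$$
Apply (C1) to $P(b-b^i)$ as a function of $W_i$, sum over $i$, and use (C4), (C5) and (C7). This gives
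$$\|h-\tau_\perp u-\xi^\circ\|=O_P(\sqrt n\,\varepsilon).\tag{C9}$$
Since $|\xi_i^\circ-G_i'b^i|\le|Z_i|\,\|b-b^i\|$, Cauchy–Schwarz yields
$$\sum_i|h_i-\tau_\perp u_i-G_i'b^i|=O_P(n\varepsilon).\tag{C10}$$

Let $\phi$ be as in Theorem 1(ii). Put $\phi_i(x)=\phi(x,Z_i,T_i,\Delta_i)$ and $\chi_i=(1-\mathbb E_i)\phi_i(G_i'b^i)$. Then $\mathbb E[\chi_i^2\mid\mathcal F]\le C$. For $j\ne i$, replacing $b^i$ by $\mathbb E_jb^i$ in $\chi_i$ gives a variable that does not depend on $W_j$. Hence
$$\mathbb E[(\chi_i-\mathbb E_j\chi_i)^2\mid\mathcal F]\le(1+Z_i^2)\,\mathbb E[\|b-b^j\|^2\mid\mathcal F].$$
By (C2) and (C8), $n^{-1}\sum_i\chi_i=O_P(\varepsilon)$.

Next, $\mathbb E_i\phi_i(G_i'b^i)=\Phi_i(a'b^i,\|Pb^i\|)$, where $\Phi_i(x_1,x_2)=\mathbb E_Q\phi_i(x_1Z_i+x_2Q)$. The function $\Phi_i$ is $(1+|Z_i|)$-Lipschitz. By (C8), replacing $b^i$ by $b$ changes the average by $O_P(\varepsilon)$.

Finally, the $\Phi_i$ are i.i.d. functions of a bounded two-dimensional parameter, with square integrable envelope and Lipschitz constant. Their average is uniformly within $O_P(n^{-1/2})$ of its mean [12, Example 19.7 and Corollary 19.35]. With (C10), this proves (ii) with $h-\tau_\perp u$ in place of $\tilde\xi$.

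### C.4. Columns

Let $\mathbb E^j$ integrate out the column $W^j$. Put $f^j=\mathbb E^jf$ and $q_j=(W^j)'f^j$. Given $\mathcal F$ and the other columns, $q_j\sim N(0,\|f^j\|^2)$. Put $g=W'f$ and $\bar y=g+\nu b_\perp$. The Poincaré inequality and (C1), applied column by column with (C6) and (C7), give
$$\sum_j\mathbb E\|f-f^j\|^2\le Cn\varepsilon^2,\qquad\|\bar y-q\|=O_P(\sqrt n\,\varepsilon).$$

Let $\phi_j$ be 1-Lipschitz, or let $\phi_j(x)=x^2$. Put $\chi_j=(1-\mathbb E^j)\phi_j(q_j)$. Since $\|f\|\le1$, in both cases
$$\mathbb E\chi_j^2\le C,\qquad \mathbb E(\chi_j-\mathbb E^l\chi_j)^2\le C\,\mathbb E\|f-f^l\|^2\quad(l\ne j).$$
Apply (C2), and then replace $\|f^j\|$ by $\|f\|$, which equals one on $\Omega$. We obtain
$$\frac1p\sum_j\{\phi_j(\bar y_j)-\mathbb E\phi_j(Q)\}=O_P(\varepsilon),\qquad\|\bar y\|^2=p+O_P(n\varepsilon).\tag{C11}$$

### C.5. The trace identity

Apply (C1) to the field $fb_\perp'$. By (C4)–(C7),
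$$b_\perp'\bar y=\tau_\perp\|u\|+O_P(\sqrt n\,\varepsilon).\tag{C12}$$
With (C11) and Lemma 3(c), this shows that, with probability tending to one,
$$\tau_\perp\|u\|\le C\sqrt n,\qquad\tau_\perp\le C.\tag{C13}$$

Now apply (C1) to the field $fg'$, whose inner product with $W$ is $\|g\|^2$. Its norm is at most $\|W\|$, and its gradient has norm at most $2\|W\|\,\|\nabla f\|_F+\sqrt p$. So $\|g\|^2$ equals the divergence of the field up to $O_P(n\varepsilon)$. On $\Omega$, that divergence is
$$-\nu b_\perp'g+p-\frac{(Gb_\perp)'\Pi Vf}{\|u\|}-\operatorname{tr}(PG'\Pi HGB).$$
The third term is $O(\sqrt n)$ by (C6). The matrix $G'-PG'\Pi$ has rank at most two and norm $O(\sqrt n)$. By (C4), the trace is therefore $\mathrm{df}+O(n\varepsilon)$. Hence
$$g'\bar y=p-\mathrm{df}+O_P(n\varepsilon).$$
Add $\nu$ times (C12) and compare with (C11). Since $\tau_\perp f'Vf=O_P(\sqrt n)$ by (C6) and (C13), we find
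$$\mathrm{df}=\tau_\perp\operatorname{tr}V+O_P(n\varepsilon).\tag{C14}$$

By Lemma 3(c), $H$ dominates $c$ times a projection of rank at least $cn$. Thus $\operatorname{tr}V=\operatorname{tr}H(I-\Gamma)\ge c(cn-\mathrm{df})$. Together with (C13) and (C14), this gives $\operatorname{tr}V\ge cn$, for a smaller $c$, with probability tending to one.

### C.6. Proof of parts (i)–(iv)

We now have $\hat\tau=O_P(1)$ and $\tau^{\rm e}=\tau_\perp+O_P(\varepsilon)$. The definition of $\psi$ gives $\Sigma^{1/2}\psi/\sqrt p=b+G'u/\operatorname{tr}V$. Therefore
$$\hat w=w+\frac{Z'u}{\operatorname{tr}V},\qquad y=\frac{PG'u+(\operatorname{tr}V)\,b_\perp}{\|u\|},\qquad\hat v=\hat v^{\rm e}\frac{\|y\|}{\sqrt p}.$$
By (B2), $\hat w=O_P(1)$, which completes (i). Part (ii) follows from C.3 and $\|u\|_1\le2n$.

On $\Omega$, $\|y-\bar y\|\le|f'Wa|+C$. This is $O_P(1)$ because $Wa$ is independent of $f$. So (C11) proves (iii).

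Multiply (C12) by $\|u\|$ and use $Wb_\perp=h-wZ$. Since $\|u\|\geq c_0\sqrt n$,
$$u'\tilde\xi=wZ'u-v^2\operatorname{tr}V+O_P(\varepsilon\|u\|^2).$$
Divide by $\operatorname{tr}V$ and use $\|u\|^2/\operatorname{tr}V\le K(\hat v^{\rm e})^2$. This is (iv).

### C.7. Proof of part (v)

On $\Omega$, $\hat v^{\rm e}\ge c$ by Lemma 3(c) and (C4). Now let $\eta$ be bounded away from zero. We must show that $\|u\|^2=O_P(n)$.

Put $\xi=h-\tau_\perp u=h+\tau_\perp\nabla L(h)$. Monotonicity of $\nabla L$ gives
$$\|u\|\le\|\nabla L(\xi)\|\le\sqrt n+\|m(\xi)\|.$$
By (C9), $\|\xi-\xi^\circ\|_\infty=O_P(1)$. The $\xi_i^\circ$ are uniformly sub-Gaussian, so $\Theta:=n^{-1}\sum_ie^{8|\xi_i|}=O_P(1)$.

For a risk set of size $l$, the power mean inequality gives $1/S_k(\xi)\le l^{-1}(n\Theta/l)^{1/8}$. Let $l_i=\#\{j:T_j\ge T_i\}$. Summing over the distinct sizes $l\ge l_i$,
$$m_i(\xi)\le Ce^{\xi_i}(n\Theta/l_i)^{1/8}.$$
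Since $\sum_i(n/l_i)^{1/2}\le2n$, Cauchy–Schwarz gives $\|m(\xi)\|^2=O_P(n)$. ∎

## Appendix D. Monotonicity of the survivor ratio

Let $F_\theta(x)=\mathbb E\exp(-e^{x+\theta Q})$ and $\varphi_\theta=-F_\theta'$. Thus $\varphi_\theta$ is the convolution of the density $\exp(z-e^z)$ with $N(0,\theta^2)$. Gaussian integration by parts gives
$$M(\theta,s)=\theta\,\varphi_\theta(x(\theta,s))/s,$$
which is smooth and positive.

The heat equation $\partial_\theta F_\theta=\theta F_\theta''$ implies $\partial_\theta\varphi_\theta=\theta\varphi_\theta''$ and $\partial_\theta x=-\theta\varphi_\theta'/\varphi_\theta$. With $x_l=x(\theta,s_l)$, it follows that
$$\partial_\theta\log\frac{M(\theta,s_1)}{M(\theta,s_2)}=\theta\{(\log\varphi_\theta)''(x_1)-(\log\varphi_\theta)''(x_2)\}.$$
As $x_1<x_2$, it suffices to show $(\log\varphi_\theta)'''<0$. This is an inequality of GHS type [13], and we prove it directly.

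Differentiating the convolution gives $(\log\varphi_\theta)'''(x)=\kappa_3/\theta^6$. Here $\kappa_3$ is the third central moment of the density proportional to $e^{-\Psi}$, where
$$\Psi(z)=e^z-z+(z-x)^2/(2\theta^2).$$
Let $\mu$ and $\sigma^2$ be the mean and variance of this density, and put
$$\omega(z)=(z-\mu)^2-\sigma^2-\kappa_3(z-\mu)/\sigma^2 .$$
This quadratic is orthogonal to all affine functions. It has two real roots because $\omega(\mu)<0$.

Let $\ell$ be the affine function that agrees with $\Psi'$ at these roots. Since $\Psi'$ is strictly convex, $(\Psi'-\ell)\omega>0$ away from the roots. Integration by parts gives
$$0<\mathbb E[(\Psi'-\ell)\omega]=\mathbb E[\Psi'\omega]=\mathbb E\omega'=-\kappa_3/\sigma^2 .$$
This proves Lemma 2. ∎

## Appendix E. Removal of the ridge term

Comparing the two objectives gives $\|\hat\beta_\eta\|\le\|\hat\beta\|$. We may therefore impose the constraint of B.2 on both problems. If $\hat\beta$ does not solve the constrained problem, we replace it by the solution of least norm. Let $b$ and $b_\eta$ be the whitened solutions, with fitted values $h$ and $h^\eta$. Theorem 1 applies to $b_\eta$.

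Add an independent subject $n+1$ with whitened covariate $x$. Let $b^+$ (of least norm in the original coordinates) and $b_\eta^+$ be the solutions for the enlarged sample. Let $\mathcal C$ be the event that this subject is censored in $(t_1,t_2]$. Assumption A3 implies $\Lambda_0(t_2)\le C$, so
$$\mathbb P(\mathcal C\mid x)\ge K^{-1}\exp(-Ce^{\theta_0a'x}).\tag{E1}$$
We work on the event $\Omega$ for both samples. The constants $\gamma_1,\dots,\gamma_4$ below depend only on $K$ and $R$.

**Step 1: the fitted values agree up to a shift.** At $b_\eta$, the objective without the ridge term exceeds its minimum by at most $C\eta n$. By convexity of $r$,
$$L(h)+L(h^\eta)-2L\big(\tfrac{h+h^\eta}2\big)\le C\eta n .$$
The contribution of an event $k$ to the left side is
$$-2\log\sum_j\sqrt{\pi_{kj}\pi^\eta_{kj}}\ \ge\ \sum_j\Big(\sqrt{\pi_{kj}}-\sqrt{\pi_{kj}^\eta}\Big)^2 .$$
By Lemma 3(a) and Markov's inequality, some $k\in\mathcal I$ contributes at most $C\eta$ and has $S_k,S_k^\eta\in[cn,Cn]$. With $\lambda=(S_k/S_k^\eta)^{1/2}\in[c,C]$,
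$$\sum_{j\in\mathcal J}\big(e^{h_j/2}-\lambda e^{h^\eta_j/2}\big)^2\le C\eta n.\tag{E2}$$
The same holds in the enlarged sample.

**Step 2: the effect of one censored subject.** On $\mathcal C$, the new subject adds to the objective the non-negative term
$$\ell(z)=\sum_{k\le n:\,T_k\le T_{n+1}}\Delta_k\log\big(1+e^{x'z}/S_k(Gz)\big).$$
Adding the optimality inequalities for $b$ and $b^+$ gives $\ell(b^+)\le\ell(b)$. By Lemma 3(b) and $t/(1+t)\le\log(1+t)\le t$, we have $\ell(b)\le Ce^{x'b}$ and $\ell(b^+)\ge ce^{x'b^+}$. Hence
$$x'b\ge x'b^+-C.\tag{E3}$$

For the ridge problem, strong convexity gives $\|b_\eta^+-b_\eta\|^2\le C\varepsilon^2\ell(b_\eta)=o_P(1)$ on $\mathcal C$. By (C8) and exchangeability, $\bar b=\mathbb E_{n+1}b_\eta^+$ is also within $o_P(1)$ of $b_\eta$ on $\mathcal C$. Neither $\bar b-b_\eta$ nor $\mathcal C$ depends on $W_{n+1}$. So $x'(\bar b-b_\eta)=o_P(1)$ on $\mathcal C$.

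**Step 3: a chain of implications.** Apply (C10) and (C13) to the enlarged ridge problem, and use $u_i\ge-m_i$. All but $o_P(n)$ indices of that problem satisfy $h_i+Cm_i\ge G_i'b^i-1$. By exchangeability, index $n+1$ does so with probability tending to one. On $\mathcal C$, Lemma 3(b) gives $m_{n+1}\le Ce^{x'b_\eta^+}$. Thus on $\mathcal C$, outside an event of vanishing probability,
$$x'b_\eta\ge-1\ \Longrightarrow\ x'b_\eta^++Ce^{x'b^+_\eta}\ge-3\ \Longrightarrow\ x'b_\eta^+\ge-\gamma_1 .$$

For large $\gamma_2$, (E2) allows only $O(\eta n)$ indices $j\in\mathcal J$ with $h_j^\eta\ge-\gamma_1$ and $h_j<-\gamma_2$. Apply this in the enlarged sample. By exchangeability, the chain extends to $x'b^+\ge-\gamma_2$, again outside an event of vanishing probability. By (E3), it extends to $x'b\ge-\gamma_3$ for some $\gamma_3>0$. We have proved
$$\mathbb P(\mathcal C,\ x'b_\eta\ge-1,\ x'b<-\gamma_3)\to0.\tag{E4}$$

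**Step 4: the two solutions are parallel.** Suppose that $b$ is at distance at least $\delta>0$ from the segment $\{\kappa b_\eta:0\le\kappa\le\gamma_3\}$. By separation, there is a unit vector $d\in\operatorname{span}(b,b_\eta)$ with
$$d'b\le-\gamma_3\rho-\delta,\qquad\rho:=\max(0,-d'b_\eta)\le C.$$
Put $t=(\rho+\delta/(2\gamma_3))^{-1}$. Then
$$td'b_\eta\ge-1+t\delta/(2\gamma_3),\qquad td'b\le-\gamma_3-t\delta/2 .$$

The number $t$ lies between two positive constants depending on $\delta$. So both inequalities in (E4) hold whenever the projection of $x$ on $\operatorname{span}(a,b,b_\eta)$ lies in a ball of radius $c(\delta)$ around $td$. This space has dimension at most three, and the new subject is independent of $(b,b_\eta)$. By (E1), the event in (E4) then has conditional probability at least some $c'(\delta)>0$. Therefore
$$\|b-\kappa b_\eta\|=o_P(1)\quad\text{for some random }\kappa\in[0,\gamma_3].\tag{E5}$$

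**Step 5: they have the same length.** Fix $\delta>0$ and consider the event $\mathcal B=\{|\kappa-1|\ge\delta,\ \|b_\eta\|\ge\delta\}$. By (E2), (E5) and $\|h^\eta\|^2\le Cn$, the relations
$$h_j-h_j^\eta=2\log\lambda+o_P(1),\qquad h_j=\kappa h_j^\eta+o_P(1)$$
hold uniformly over all but $o_P(n)$ indices $j\in\mathcal J$. On $\mathcal B$, these $h_j^\eta$ are thus within distance one of a common number. Lemma 3(a) then bounds them by a constant independent of $\delta$.

Let $\tilde\xi$ be computed from $b_\eta$. By Lemma 3(b), (C13) and $\tau^{\rm e}=\tau_\perp+o_P(1)$, we have on $\mathcal B$ that $\tilde\xi_j\le\gamma_4$ for all but $o_P(n)$ indices with $t_1<T_j\le t_2$. Apply Theorem 1(ii) to
$$\phi=\min\{(\,\cdot-\gamma_4)_+,1\}\,\mathbf 1\{t_1<t\le t_2\}.$$
On $\mathcal B$, the empirical average is $o_P(1)$. By (E1) and $\|b_\eta\|\ge\delta$, the population average is at least $c(\delta)>0$. Hence $\mathbb P(\mathcal B)\to0$.

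Since $\delta$ is arbitrary, (E5) gives $\|b-b_\eta\|=o_P(1)$. The last claim of Theorem 3 follows from Theorem 2. ∎

## Appendix F. Lower bounds

**Part (a).** Let $t=1/(2\sqrt n)$. The second covariance is $\Sigma^{1/2}(I+taa')^2\Sigma^{1/2}$. As a function of the data, its overlap is $w'=(1+t)w$. The Kullback–Leibler divergence of the second sample from the first is
$$\tfrac n2\{(1+t)^2-1-2\log(1+t)\}\le nt^2=\tfrac14 .$$
By Pinsker's inequality, their total variation distance is less than $1/2$. The events $\{|\bar w-w|\ge t|w|/3\}$ and $\{|\bar w-w'|\ge t|w'|/3\}$ cover the sample space. One of them therefore has probability at least $1/4$ under its own law.

**A hidden direction.** For (b) and (c), take no censoring, $t_1=1$ and $t_2=2$. In each model, choose $\Lambda_0$ so that $Y_i$ is marginally standard exponential. Draw $z$ uniformly from the unit sphere of $e_1^\perp$, and for small $\delta>0$ put
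$$\Sigma=I-(1-\delta^2)zz',\qquad\beta_0=\sqrt p\,(\alpha e_1+\sigma z/\delta).$$
Then $X\beta_0=\alpha Ge_1+\sigma N$ with $N=Gz$, and $\theta_0^2=\alpha^2+\sigma^2$.

Let $\tilde X$ consist of the last $p-1$ columns of $\sqrt pX$. Condition on $(Ge_1,N,T)$ and average over $z$. The law of $\tilde X$ is then invariant under right multiplication by orthogonal matrices. It is therefore determined by the law of
$$\tilde X\tilde X'=\mathcal W+\delta^2NN',$$
where $\mathcal W$ is an independent $n\times n$ Wishart matrix with $p-2\ge n$ degrees of freedom.

The matrix $\mathcal W$ has a density, and translation is continuous in $L^1$. So, as $\delta\to0$ with $n$ fixed, the law of the data converges in total variation to a law $\mathbb Q_{\alpha,\sigma}$. Under this law, $\tilde X$ has a fixed distribution and is independent of $(Ge_1,T)$. The hazards are proportional to $\exp(\alpha G_{i1}+\sigma N_i)$, with $N$ unobserved.

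**Part (b).** Take $(\alpha,\sigma)=(3/5,4/5)$, and put $\omega=\hat\beta_1/\sqrt p$. In the model above,
$$w=\tfrac35\omega+\tfrac45\delta z'\hat\beta/\sqrt p .$$
By (B1), the last term tends to zero in probability as $\delta\to0$.

As a second model, take the same random $\Sigma$, the coefficients $\beta_0=\alpha\sqrt p\,e_1$, and independent frailties $e^{\sigma N_i'}$ with $N_i'\sim N(0,1)$. Here $w=\omega$, and the law of the data has the same limit $\mathbb Q_{\alpha,\sigma}$.

Every value of $\bar w$ is at distance at least $|\omega|/5$ from one of $\omega$ and $3\omega/5$. For small $\delta$, the asserted event therefore has probability at least $1/3$ under one of the two mixtures, and hence for some fixed $z$.

**Part (c).** The laws $\mathbb Q_{0,1}$ and $\mathbb Q_{0,2}$ coincide, because under both the times are standard exponential and independent of the design. They are limits of mixtures with $\theta_0=1$ and $\theta_0=2$, respectively. The same two-point argument applies. ∎
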